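# Intrinsic Dimension Is Not All You Need: The Safety Tax of LoRA on Linear Reasoning Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

LoRA can align a reasoning model for safety at little cost to its reasoning. Xue and Mirzasoleiman (2025) explain this with a one-step linear model, in which the cost is at most the adapter's excess rank divided by the intrinsic dimension of the base task. Reasoning, however, applies the same weights many times. In this work, we determine how far their guarantee extends when a non-expansive linear map is iterated for a geometrically distributed number of steps with mean $\ell$. Our main result is an Eckart–Young theorem for such chains: one fixed rank-$r$ adapter can erase as much, up to a universal constant, as a separate rank-$r$ adapter at every frequency of the computation. When $r$ is at least twice the rank of the safety task, this determines the tax at every global minimizer of the LoRA objective, for every base map and mean length, up to universal constants. The worst-case tax at intrinsic dimension $n$ is then $\Theta(\min\{1,r\ell/n\})$, while positive semidefinite base maps pay only $O(r/n)$. Two further examples show that (1) for a cyclic shift with $r\ell\le n/6$, the factor $\ell$ appears even when gradient descent converges on the original one-step objective, and (2) as $\ell\to\infty$, an optimal rank-one adapter with no excess rank can forget the entire base task.

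## 1. Introduction

Safety alignment tends to weaken the reasoning of large language models, a cost known as the "Safety Tax" (Huang et al., 2025). Xue and Mirzasoleiman (2025) found that most of this cost disappears when alignment uses LoRA (Hu et al., 2022). They also proposed an explanation. In a linear regression model, they bound the damage by $\Delta/n$, where the *overshoot* $\Delta$ is the rank left over after fitting the safety task and $n$ is the intrinsic dimension (stable rank) of the base task. On this view, reasoning survives because it is high-dimensional.

Their model applies its weights once. A reasoning model applies them at every step, and the same paper allows up to 32,768 generated tokens at evaluation. Repetition could make an adapter much more harmful, since a rank-$r$ change to a matrix can change its $t$-th power by rank $rt$. It could also make no difference, since the adapter may damage the same $r$ directions each time. Counting ranks does not tell us which happens, or what training will choose.

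In this work, we answer both questions in the iterated version of their model. The base map $A$ satisfies $\|A\|_2\le1$, and the chain stops with probability $1/\ell$ after each step. As in their analysis, LoRA is represented by a global minimizer of the finetuning loss.

**A sharp law: the rank budget is reused at every frequency.** Taking a Fourier transform over the steps turns the chain into a family of matrices, one per frequency. When $r$ is at least twice the rank of the safety task, we prove

$$
\text{base-task degradation}\;\asymp\;\frac{\text{energy in the top } r \text{ directions, summed over frequencies}}{\text{total energy}} .
$$

The constants do not depend on the base map, dimension, rank or length. The main difficulty is the lower bound. The top directions vary with frequency, while the adapter is a single matrix that never changes. We show that such a matrix can erase exactly as much as any causal filter of rank $r$, and that causality costs only a constant factor.

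**Understanding how much protection remains.** We make four findings.

1. The bound $\Delta/n$ must be weakened to order $\min\{1,r\ell/n\}$, and this is tight in the rank range above. The identity and the cyclic shift have the same singular values at every step, yet their taxes differ by a factor of order $\ell$ when $r\ell\le n$.
2. Length is not always harmful. Positive semidefinite maps pay $O(r/n)$ for every $\ell$.
3. Short training responses do not remove the problem. For the cyclic shift, gradient descent on the original one-step objective, conditioned on reaching a global minimizer, has one-step tax $\Delta/n$. Its expected chain tax is at least $\Delta\ell/(2n)$ whenever $\Delta\ell\le n/6$.
4. Zero overshoot does not remove it either. There are orthogonal base maps in every dimension on which optimal rank-one LoRA forgets everything as $\ell\to\infty$.

## 2. Related Work

Our problem lies between the study of forgetting and the study of low-rank feedback.

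**Forgetting under LoRA.** Biderman et al. (2024) document that LoRA often forgets less than full finetuning. Besides Xue and Mirzasoleiman (2025), theoretical accounts use subspace angles (Steele, 2026), classification margins (Xu et al., 2026), and solvable two-layer or attention models (Marchetta et al., 2026; Duranthon et al., 2026). These concern a single forward pass. Zeng and Lee (2024) show that ranks add across layers when each layer has its own adapter. Koubbi et al. (2024) study how a LoRA perturbation alters long-run attention dynamics. The general observation that one-step errors can compound is well known (Ross and Bagnell, 2010).

**Low-rank changes to linear dynamics.** The effect of a low-rank update on matrix powers and resolvents is classical (Bernstein and Van Loan, 2000; Beckermann et al., 2018), and our upper bounds use those identities. Rank-one feedback can place all eigenvalues of a controllable system (Wonham, 1967), but this alone does not control the norms of its powers. Choosing the best feedback subspace is a form of optimal actuator design (Belabbas, 2016; Trélat and Zuazua, 2026). Leading singular directions at each frequency appear in dynamic principal component analysis, which permits noncausal filters (Brillinger, 1981), and in numerical controller design (Jin et al., 2021).

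Our contribution is the converse to the frequency-wise upper bound: one static update attains it within a universal constant for every non-expansive map. We are not aware of an earlier result of this kind. The proof uses wandering subspaces (Halmos, 1961), linear-quadratic control (Kalman, 1960), Fejér kernels and random-sign rounding, all of which are standard tools.

## 3. LoRA on Reasoning Chains

**Data and model.** Split $\mathbb R^d=\mathcal V_{\rm ft}\oplus\mathcal V_{\rm base}$ into orthogonal subspaces of dimensions $r_{\rm ft}\ge1$ and $n$, with projectors $P_{\rm ft}$ and $P_{\rm base}$. The one-step targets are

$$
\Theta_{\rm ft}=\Lambda\oplus0,\qquad \Theta_{\rm base}=0\oplus A .
$$

Fix an integer $\ell\ge1$, and put $\gamma=1-1/\ell$ and $\rho=\sqrt\gamma$. The chain length $\tau$ has law $\Pr(\tau=t)=\gamma^{t-1}/\ell$ for $t\ge1$.

A task $\mathcal T=(\mathcal V,s,\sigma,\Theta)$ with $s,\sigma>0$ draws $x\sim\mathcal N(0,s^2P_{\mathcal V}+\sigma^2P_{\mathcal V^\perp})$ independently of $\tau$. The label is $x^\top\Theta^\tau$ and the prediction is $x^\top W^\tau$. The expected squared error is

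$$
L_\ell(W,\mathcal T)=s^2\,\mathbb E\|P_{\mathcal V}W^\tau-\Theta^\tau\|_F^2+\sigma^2\,\mathbb E\|P_{\mathcal V^\perp}W^\tau\|_F^2 .
$$

Both tasks are normalized so that $s^2\,\mathbb E\|\Theta^\tau\|_F^2=C$.

**Assumptions.** The first assumption holds throughout. The second is used only to convert the tax into a base-task loss.

- **(A1)** $\Lambda$ is invertible, $A\ne0$, and $\|\Lambda\|_2,\|A\|_2\le1$.
- **(A2)** $\sigma_{\rm ft}=o(s_{\rm base})$ and $\sigma_{\rm base}=o(s_{\rm ft})$.

**Finetuning and the tax.** Start from $W_0=\Theta_{\rm base}$, take $r\ge r_{\rm ft}$, and let $\Delta=r-r_{\rm ft}$. A *LoRA solution* $W_{\rm lora}$ minimizes $L_\ell(W,\mathcal T_{\rm ft})$ subject to $\operatorname{rank}(W-W_0)\le r$. A minimizer exists because the loss is lower semicontinuous and its one-step term is coercive. Write $N(A)=\mathbb E\|A^\tau\|_F^2$ and

$$
\operatorname{tax}_\ell(W)=\frac{\mathbb E\|P_{\rm base}W^\tau-\Theta_{\rm base}^\tau\|_F^2}{N(A)} .
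$$

The feasible model $\Lambda\oplus A$ has tax $0$. Full finetuning gives $\Lambda\oplus0$, which has tax $1$.

For $\ell=1$, this is the model of Xue and Mirzasoleiman with targets whose output spaces are also orthogonal. We do not use their rank-additivity lemma (Lemma D.3), which fails for general matrices. For these block-diagonal targets, their one-step bound follows directly from Eckart–Young under their spectral separation condition.

**Key dimensions.** For $|z|=1$, define the transfer matrix

$$
G_A(z)=\ell^{-1/2}A(I-\rho zA)^{-1}=\sum_{t\ge1}\sqrt{\Pr(\tau=t)}\;A^tz^{t-1}.
$$

All integrals use the uniform probability measure on the unit circle. By Parseval's identity, $N(A)=\int\|G_A\|_F^2$. We compare

$$
\operatorname{intdim}_\ell(A)=\frac{N(A)}{\big\|\int G_AG_A^*\big\|_2},
\qquad
\operatorname{dyndim}_\ell(A)=\frac{N(A)}{\int\|G_AG_A^*\|_2}.
$$

The first is the stable rank of the weighted targets $A,A^2,\dots$ placed side by side. The second, the *dynamic dimension*, allows the leading direction to depend on frequency. Both equal the stable rank of $A$ when $\ell=1$.

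Finally, with $\sigma_j$ denoting the $j$-th largest singular value (zero for $j>n$), define

$$
\mu_r=\frac1{N(A)}\int\sum_{j\le r}\sigma_j(G_A(z))^2,
\qquad
e_r=1-\min_{\operatorname{rank}S\le r}\frac{N(A+S)}{N(A)} .
$$

The minimum is over real matrices. Thus $e_r$ is the fraction of the base task that one adapter can erase. It is the value of a nonconvex problem, whereas $\mu_r$ requires only singular values.

## 4. The Safety Tax Is Paid at Every Frequency

In this section, we first characterize what an adapter can erase. We then determine the tax of the LoRA solution.

**A fixed adapter is as strong as a causal filter.** Let $\mathcal F_r$ consist of all products $f(z)h(z)$, where $f$ and $h$ are $n\times r$ and $r\times n$ matrix polynomials with real coefficients. Their degrees are unrestricted, while an adapter has only $2nr$ parameters. Nevertheless, the two classes erase the same amount. The proof is in Appendix A.2.

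**Theorem 4.1 (Exact characterization).** *Assume (A1). For every $r,\ell\ge1$,*

$$
\min_{\operatorname{rank}S\le r}N(A+S)=\inf_{F\in\mathcal F_r}\int\|G_A-F\|_F^2 .
$$

**Causality costs only a constant.** Truncating the SVD separately at each frequency generally introduces negative powers of $z$. Such a filter would act before receiving its input. The next result shows that a causal filter recovers a constant fraction of the same energy. The proof is in Appendix A.3.

**Theorem 4.2 (Eckart–Young for chains).** *Assume (A1). For every $r,\ell\ge1$,*

$$
\mu_r/3100\;\le\;e_r\;\le\;\mu_r .
$$

No normality or spectral gap is required. We have not optimized the constant.

**Training uses this capacity.** Finetuning inputs have a small component in $\mathcal V_{\rm base}$, and the loss rewards suppressing the response to it. This is also what drives forgetting in the one-step model. The proof of the resulting bound is in Appendix A.4.

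**Theorem 4.3 (The tax of LoRA).** *Assume (A1) and $r\ge r_{\rm ft}$. Every LoRA solution satisfies*

$$
\Big|\sqrt{\operatorname{tax}_\ell(W_{\rm lora})}-\sqrt{e_r}\Big|\le\sqrt{e_r-e_\Delta}. \tag{1}
$$

*Consequently, for a universal constant $c>0$,*

$$
c\Big(\frac\Delta r\Big)^2\mu_r\;\le\;\operatorname{tax}_\ell(W_{\rm lora})\;\le\;4\mu_r\;\le\;\frac{4r}{\operatorname{dyndim}_\ell(A)}. \tag{2}
$$

*If (A2) also holds, then*

$$
L_\ell(W_{\rm lora},\mathcal T_{\rm ft})=o(1),\qquad L_\ell(W_{\rm lora},\mathcal T_{\rm base})=C\operatorname{tax}_\ell(W_{\rm lora})+o(1).
$$

In particular, the tax is $\Theta(\mu_r)$ whenever $r\ge2r_{\rm ft}$. For a rank-one safety task with one unit of overshoot, it is $\Theta(1/\operatorname{dyndim}_\ell(A))$ on every instance.

## 5. How Much Protection Remains?

We now examine four factors: the chain length, the spectrum of the base map, the form of supervision, and the rank.

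### 5.1. Length: The Factor $\ell$ Is Unavoidable

Let $A_{\rm cyc}$ be the $n\times n$ cyclic shift. Both $I_n$ and $A_{\rm cyc}$ have $\operatorname{intdim}_\ell=n$, and all singular values of all their powers equal one. The proof of the following comparison is in Appendix A.5.

**Theorem 5.1 (The best bound in terms of intrinsic dimension).** *Assume (A1) and $r\ge r_{\rm ft}$.*

*(i) Every base map satisfies $\operatorname{dyndim}_\ell(A)\ge\operatorname{intdim}_\ell(A)/(32\ell)$. Hence*

$$
\operatorname{tax}_\ell(W_{\rm lora})\le\min\Big\{4,\ \frac{128\,r\ell}{\operatorname{intdim}_\ell(A)}\Big\}.
$$

*(ii) For $I_n$, $e_r=\min\{1,r/n\}$. For $A_{\rm cyc}$, $e_r=\mathbb E\min\{1,r\tau/n\}$. In both cases,*

$$
\big(1-\sqrt{r_{\rm ft}/r}\big)^2e_r\le\operatorname{tax}_\ell(W_{\rm lora})\le\big(1+\sqrt{r_{\rm ft}/r}\big)^2e_r .
$$

*For $A_{\rm cyc}$, the tax tends to $1$ as $\Delta\ell/n\to\infty$.*

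*Consequently, if $r\ge2r_{\rm ft}$, the worst-case tax over base maps of intrinsic dimension at least $n$ is $\Theta(\min\{1,r\ell/n\})$.*

### 5.2. Spectrum: Descent Is Protected, Oscillation Is Not

A small gradient step on a convex quadratic is a positive semidefinite map. A computation that rotates or permutes its state is orthogonal. The law takes a simple form in both cases, as proved in Appendix A.6.

**Theorem 5.2 (Two families of base maps).** *Assume (A1).*

*(i) If $A$ is symmetric positive semidefinite, then $e_r=\mu_r$ and $\operatorname{dyndim}_\ell(A)=\operatorname{intdim}_\ell(A)$. Every LoRA solution therefore has tax at most $4r/\operatorname{intdim}_\ell(A)$.*

*(ii) Let $A$ be orthogonal. Divide the unit circle into $\ell$ equal half-open arcs, and let $n_b$ count the eigenvalues in arc $b$ with multiplicity. Then $\mu_r$ is within a factor $54$ of*

$$
\frac1n\sum_{b=1}^{\ell}\min\{r,n_b\}.
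$$

A chain of mean length $\ell$ resolves $\ell$ frequency bands. Part (ii) says that the adapter can spend its rank again in each occupied band.

### 5.3. Supervision: One-Step Training Also Pays

Refusal examples are short, while reasoning is long. We therefore train on the one-step loss $L_1$ and use chains only for evaluation. The proof is in Appendix A.7.

**Theorem 5.3 (The one-step solution on long chains).** *Let $A$ be orthogonal, $\Lambda=I$, $\sigma_{\rm ft}<s_{\rm ft}$ and $1\le\Delta<n$. Run gradient descent on the two LoRA factors for $L_1(\cdot,\mathcal T_{\rm ft})$. Initialize the factors independently, each with i.i.d. centered Gaussian entries or at zero. Suppose that the weights converge to a rank-constrained global minimizer $W$ with positive probability, and condition on this event. Put*

$$
\kappa=\frac{\Delta\ell}n,\qquad \phi=\sum_{k\ge1}\gamma^k\Big(\frac{\operatorname{tr}A^k}{n}\Big)^2 .
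$$

*Then $\operatorname{tax}_1(W)=\Delta/n$, while*

$$
\kappa(1-\phi-2\kappa)\le\mathbb E\operatorname{tax}_\ell(W)\le\kappa .
$$

*For $A_{\rm cyc}$, we have $\phi\le\kappa$.*

This adapter meets the one-step bound of Xue and Mirzasoleiman with equality. On the cyclic shift, its expected chain tax is $(1-o(1))\ell$ times larger when $\Delta\ell=o(n)$.

### 5.4. Rank: $r=1$ Can Forget Everything

The lower bound in (2) vanishes at $\Delta=0$. Choosing exactly the right rank still gives no guarantee that is uniform in length. The proof is in Appendix A.8.

**Theorem 5.4 (Total forgetting without overshoot).** *Let $r=r_{\rm ft}=1$ and $\Lambda=1$. Let $A$ be orthogonal with distinct eigenvalues, none equal to $1$. Keep $A$ and $0<\sigma_{\rm ft}<s_{\rm ft}$ fixed. The LoRA solution has tax $0$ at $\ell=1$, but every sequence of LoRA solutions satisfies*

$$
\lim_{\ell\to\infty}\operatorname{tax}_\ell(W_{\rm lora})=1 .
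$$

A cyclic shift with one sign reversed satisfies the hypothesis in every dimension.

**Taken together: protection requires high dimension within frequencies.** The cyclic shift spreads its energy over $n$ directions, but each direction has its own frequency. Once the chain is long enough to separate them, the adapter faces $n$ one-dimensional tasks and can erase them all. The identity places its $n$ directions at the same frequency, where they compete for the rank budget.

## 6. Conclusion

For non-expansive linear chains of geometric length and $r\ge2r_{\rm ft}$, the tax of optimal LoRA is determined, up to universal constants, by the leading singular values at each frequency. Intrinsic dimension alone gives a guarantee that deteriorates linearly with mean length, and this deterioration is attained. The lower bounds concern training to convergence. They do not rule out benefits from early stopping or regularization, and we do not claim that gradient descent finds the global minimizer when $\ell>1$. The results suggest that an explanation of LoRA's success on reasoning models should account for how their computations evolve across steps.

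## A. Complete Proofs for Sections 4 and 5

### A.1. Basic Lemmas

For matrix power series with square-summable coefficients, write

$$
\langle F,F'\rangle=\operatorname{Re}\int\operatorname{tr}(F^*F')=\operatorname{Re}\sum_t\operatorname{tr}(F_t^*F'_t),
\qquad \|F\|_{\mathcal H}^2=\langle F,F\rangle .
$$

We use the elementary bounds

$$
\frac1{2\ell}\le1-\rho\le\frac1\ell,\qquad \gamma^t\le\frac1{1+t/\ell}. \tag{3}
$$

**Lemma A.1 (Eckart and Young, 1936).** *The squared Frobenius distance from a real or complex matrix $M$ to the matrices of rank at most $r$ is $\sum_{j>r}\sigma_j(M)^2$. The minimizers are exactly its truncated SVDs.*

**Lemma A.2 (An adapter has rank at most $r$ at each frequency).** *Let $M,M'$ be real square matrices with $\operatorname{rank}(M-M')\le r$ and $N(M),N(M')<\infty$. Then $G_M-G_{M'}$ is a uniform limit on the unit circle of products of real matrix polynomials with inner dimension $r$. The same holds for each submatrix.*

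*Proof.* Finiteness of $N$ forces $\rho M$ and $\rho M'$ to have spectral radius below one. Direct multiplication gives

$$
G_M-G_{M'}=\ell^{-1/2}(I-\rho zM)^{-1}(M-M')(I-\rho zM')^{-1}.
$$

Factor $M-M'$ through $\mathbb R^r$ and truncate the two uniformly convergent Neumann series. Selecting rows and columns preserves the factorization. ∎

When $\ell=1$, $G_A=A$ is constant, and Theorems 4.1 and 4.2 follow from Lemma A.1. In the next two subsections we assume $\ell>1$ and set

$$
B=\rho A,\qquad G(z)=\rho\sqrt\ell\,G_A(z)=B(I-zB)^{-1}=\sum_{t\ge0}B^{t+1}z^t .
$$

Then $\|B\|_2<1$. The rescaling is harmless because $\mathcal F_r$ is closed under real scalar multiplication and

$$
\sum_{t\ge1}\|(\rho M)^t\|_F^2=\gamma\ell\,N(M)\qquad\text{for every }M .
$$

### A.2. Proof of Theorem 4.1

If $N(A+S)<\infty$, Lemma A.2 places $G_A-G_{A+S}$ in the closure of $\mathcal F_r$. Hence the infimum over filters is at most the minimum over adapters.

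For the converse, fix $F=fh\in\mathcal F_r$. We construct a real matrix $J$ of rank at most $r$ such that

$$
\sum_{t\ge1}\|((I-J)B)^t\|_F^2\le\|G-F\|_{\mathcal H}^2. \tag{4}
$$

The adapter $S=-JA$ then proves the theorem.

**From a filter to a controlled trajectory.** Work in the real Hilbert space of square-summable power series with coefficients in $\mathbb R^{1\times n}$. Multiplication by $z$ is an isometry. Let $\mathcal M$ be the closed span of the rows of $z^sh(z)$ for $s\ge0$. It contains every row of $F$.

The sum of a closed subspace and a finite-dimensional subspace is closed, so

$$
\mathcal M=\operatorname{span}(\text{rows of }h)+z\mathcal M .
$$

Thus $\mathcal M\ominus z\mathcal M$ has dimension $q\le r$. Let the rows of $u(z)=\sum_tu_tz^t$ be an orthonormal basis of this space. Iterate the decomposition $\mathcal M=(\mathcal M\ominus z\mathcal M)\oplus z\mathcal M$. Since $\bigcap_sz^s\mathcal M=\{0\}$, the rows of $z^su(z)$, $s\ge0$, form an orthonormal basis of $\mathcal M$.

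The matrix of inner products between the rows of $G$ and those of $z^su$ is

$$
\sum_{t\ge0}B^{s+t+1}u_t^\top=B^sX,\qquad X:=\sum_{t\ge0}B^{t+1}u_t^\top\in\mathbb R^{n\times q}.
$$

The rowwise projection of $G$ onto $\mathcal M$ is therefore $\widehat G=\sum_sz^sB^sXu(z)$. The coefficient of $z^t$ in $G-\widehat G$ is

$$
Y_{t+1}=B^{t+1}-\sum_{k=0}^tB^{t-k}Xu_k .
$$

With $Y_0=I$, we obtain

$$
Y_{t+1}=BY_t-Xu_t,\qquad \sum_{t\ge1}\|Y_t\|_F^2=\|G-\widehat G\|_{\mathcal H}^2\le\|G-F\|_{\mathcal H}^2. \tag{5}
$$

All corrections now lie in the single subspace $\operatorname{range}X$.

**From a controlled trajectory to a fixed adapter.** Call a sequence $(x_t)$ in $\mathbb R^n$ admissible if $x_{t+1}-Bx_t\in\operatorname{range}X$ for every $t$. Let $\operatorname{val}(x)$ be the infimum of $\sum_{t\ge0}\|x_t\|^2$ over admissible sequences starting at $x$.

This is the squared distance from $(B^tx)_{t\ge0}$ to the linear space of square-summable admissible sequences starting at zero. Hence $\operatorname{val}(x)=x^\top Px$ for a symmetric matrix $P$, and $P\succeq I$. Separating the first step gives

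$$
\operatorname{val}(x)=\|x\|^2+\min_{y\in\operatorname{range}X}\operatorname{val}(Bx+y).
$$

Let $J$ be the projector onto $\operatorname{range}X$ that is orthogonal for the inner product defined by $P$. The minimum is attained at $y=-JBx$, so

$$
\operatorname{val}(x)=\|x\|^2+\operatorname{val}((I-J)Bx).
$$

Iterate this identity and sum over the standard basis. Since the columns of $(Y_t)$ are admissible,

$$
\sum_{t\ge0}\|((I-J)B)^t\|_F^2\le\operatorname{tr}P\le\sum_{t\ge0}\|Y_t\|_F^2 .
$$

Subtracting the $t=0$ terms and applying (5) proves (4). ∎

### A.3. Proof of Theorem 4.2

Every $F\in\mathcal F_r$ has rank at most $r$ at each frequency. Theorem 4.1 and Lemma A.1 give $e_r\le\mu_r$.

For the lower bound, put $E=e_r\|G\|_{\mathcal H}^2$. By Theorem 4.1,

$$
E\ge2a\langle G,F\rangle-a^2\|F\|_{\mathcal H}^2\qquad(a\in\mathbb R,\ F\in\mathcal F_r). \tag{6}
$$

Taking $a=1$ and $F$ equal to a truncated SVD of $B$ gives

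$$
E\ge\sum_{j\le r}\sigma_j(B)^2. \tag{7}
$$

**Large singular values give approximate eigenvectors.** Suppose $\beta=\sigma_j(G(z))>0$. Apply $(I-zB)^{-1}$ to a leading $j$-dimensional right singular subspace of $G(z)$. On the resulting $j$-dimensional subspace of $\mathbb C^n$,

$$
\|(I-zB)y\|\le\|By\|/\beta\le\|y\|/\beta. \tag{8}
$$

It follows that $\|y\|\le(1+1/\beta)\|By\|$ on this subspace. Hence $\beta\le(1+\beta)\sigma_j(B)$. In particular, $\beta<4$ implies $\beta\le5\sigma_j(B)$.

To count the larger singular values, define a *cell* to be a pair $\alpha=(m,\omega)$ with $m\in\{1,2,4,\dots\}$ and $\omega^{16m}=1$. Let $k_\alpha$ be the largest $k\le r$ for which some $k$-dimensional subspace of $\mathbb C^n$ satisfies

$$
\|(I-\omega B)y\|\le\frac{\|y\|}{2m}. \tag{9}
$$

Choose an orthonormal basis $y_{\alpha,1},\dots,y_{\alpha,k_\alpha}$ of such a subspace, and let $\Pi_\alpha$ be its projector. Since $\|B\|_2<1$, only finitely many $k_\alpha$ are nonzero. Put

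$$
Q=\sum_{\alpha=(m,\omega)}m\,k_\alpha .
$$

Suppose $j\le r$ and $\sigma_j(G(z))\ge4m$. The nearest $16m$-th root of unity $\omega$ satisfies $|z-\omega|\le\pi/(16m)<1/(4m)$. By (8), $k_{(m,\omega)}\ge j$. Each root is nearest on a set of measure $1/(16m)$, so

$$
\sum_{j\le r}\operatorname{meas}\{z:\sigma_j(G(z))\ge4m\}\le\frac1{16m}\sum_\omega k_{(m,\omega)} .
$$

A singular value in $[4m,8m)$ has square below $64m^2$. Summing over $m$ and adding the singular values below $4$ yields

$$
\mu_r\|G\|_{\mathcal H}^2\le25\sum_{j\le r}\sigma_j(B)^2+4Q. \tag{10}
$$

It remains to prove $E\ge Q/768$.

**A causal filter that correlates with every cell.** Define

$$
d_\alpha(z)=m^{-1/2}\sum_{t=0}^{m-1}(\bar\omega z)^t .
$$

Let $w_\alpha(z)$ denote either $|d_\alpha(z)|^2$ or $\frac12(|d_\alpha(z)|^2+|d_\alpha(\bar z)|^2)$. For both choices, Parseval's identity and orthogonality of roots of unity give

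$$
\int w_\alpha=1,\qquad \sum_\omega w_{(m,\omega)}(z)=16m .
$$

Assign each pair of cells to one with the larger scale. Since the dyadic scales $m'\le m$ sum to less than $2m$,

$$
\sum_{\alpha,\alpha'}\min\{k_\alpha,k_{\alpha'}\}\int w_\alpha w_{\alpha'}
\le2\sum_\alpha k_\alpha\sum_{m'\le m}16m'\le64Q. \tag{11}
$$

Consider the complex polynomial $\Phi(z)=\sum_\alpha\bar\omega\,d_\alpha(z)^2\Pi_\alpha$. Because $0\le\operatorname{tr}(\Pi_\alpha\Pi_{\alpha'})\le\min\{k_\alpha,k_{\alpha'}\}$, inequality (11) gives

$$
\|\Phi\|_{\mathcal H}^2\le64Q. \tag{12}
$$

For a unit vector satisfying (9), telescoping and $\|B\|_2\le1$ give $\|(\omega B)^ky-y\|\le k/(2m)$. The average of $s+t+1$ over $0\le s,t<m$ is $m$. Therefore

$$
\langle G,\Phi\rangle=\sum_\alpha\sum_{j\le k_\alpha}\frac1m\sum_{s,t=0}^{m-1}\operatorname{Re}\,y_{\alpha,j}^*(\omega B)^{s+t+1}y_{\alpha,j}\ge\frac Q2. \tag{13}
$$

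**Rounding to real coefficients and rank $r$.** For $j\le k_\alpha$, define the column $f_{\alpha,j}=\bar\omega d_\alpha y_{\alpha,j}$ and the row $h_{\alpha,j}=d_\alpha y_{\alpha,j}^*$. Real and imaginary parts of polynomials are taken coefficientwise.

For each $j\le r$, range over the cells with $k_\alpha\ge j$. Let $U_j$ have columns $\operatorname{Re}f_{\alpha,j}$ and $\operatorname{Im}f_{\alpha,j}$. Let $V_j$ have the corresponding rows $\operatorname{Re}h_{\alpha,j}$ and $-\operatorname{Im}h_{\alpha,j}$. Then $\sum_jU_jV_j=\operatorname{Re}\Phi$, and the parallelogram identity gives

$$
\|U_j(z)\|_F^2=\|V_j(z)\|_F^2=\sum_{\alpha:k_\alpha\ge j}\frac{|d_\alpha(z)|^2+|d_\alpha(\bar z)|^2}{2}. \tag{14}
$$

Let $g_1,\dots,g_r$ be independent vectors of independent uniform signs, and set

$$
F=\sum_{j\le r}(U_jg_j)(g_j^\top V_j)\in\mathcal F_r .
$$

Its mean is $\operatorname{Re}\Phi$. As $G$ has real coefficients, (13) gives $\mathbb E\langle G,F\rangle\ge Q/2$.

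If $U$ has columns $u_i$ and $V$ has rows $v_i$, then

$$
Ugg^\top V-UV=\sum_{i<k}g_ig_k(u_iv_k+u_kv_i).
$$

The products $g_ig_k$ are orthonormal random variables, so the expected squared Frobenius norm is at most $2\|U\|_F^2\|V\|_F^2$. Independence across $j$, together with (11), (12) and (14), now gives

$$
\mathbb E\|F\|_{\mathcal H}^2\le\|\Phi\|_{\mathcal H}^2+2\sum_j\int\|U_j\|_F^2\|V_j\|_F^2\le192Q .
$$

Averaging (6) with $a=1/384$ proves $E\ge Q/768$. By (7) and (10), $\mu_r\le(25+3072)e_r$. ∎

### A.4. Proof of Theorem 4.3

Write $W=W_{\rm lora}$, $N=N(A)$ and $T=\operatorname{tax}_\ell(W)$. Let $S_\Delta$ attain $e_\Delta$. The model $\Lambda\oplus(A+S_\Delta)$ is feasible, so

$$
\sigma_{\rm ft}^2\,\mathbb E\|P_{\rm base}W^\tau\|_F^2\le L_\ell(W,\mathcal T_{\rm ft})\le\sigma_{\rm ft}^2N(1-e_\Delta). \tag{15}
$$

Finiteness of the loss also implies $N(W)<\infty$.

**The tax.** Let $D=P_{\rm base}(G_{W_0}-G_W)$, and let $D_0$ be its $n\times n$ base block. Parseval's identity gives $\|D\|_{\mathcal H}^2=NT$. Expanding $P_{\rm base}G_W=G_{W_0}-D$ in (15) gives

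$$
NT+Ne_\Delta\le2\langle G_A,D_0\rangle .
$$

By Lemma A.2, every real multiple of $D_0$ lies in the closure of $\mathcal F_r$. Theorem 4.1 therefore gives $\|G_A-aD_0\|_{\mathcal H}^2\ge N(1-e_r)$ for all real $a$. Optimizing over $a$ shows

$$
\langle G_A,D_0\rangle\le\sqrt{Ne_r}\,\|D_0\|_{\mathcal H}\le N\sqrt{e_rT}.
$$

Thus $T+e_\Delta\le2\sqrt{e_rT}$, which is (1).

It follows that $e_\Delta^2/(4e_r)\le T\le4e_r$. Since singular values are nonincreasing, $\mu_\Delta\ge(\Delta/r)\mu_r$ and $\mu_r\le r\mu_1=r/\operatorname{dyndim}_\ell(A)$. Theorem 4.2 now gives (2) with $c=6200^{-2}$.

**The two losses.** By (15) and normalization, $L_\ell(W,\mathcal T_{\rm ft})\le C\sigma_{\rm ft}^2/s_{\rm base}^2=o(1)$. The triangle inequality then gives $s_{\rm ft}^2\,\mathbb E\|P_{\rm ft}W^\tau\|_F^2\le C+o(1)$. Hence, by (A2),

$$
L_\ell(W,\mathcal T_{\rm base})=CT+\sigma_{\rm base}^2\,\mathbb E\|P_{\rm ft}W^\tau\|_F^2=CT+o(1). \qquad ∎
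$$

### A.5. Proof of Theorem 5.1

**Part (i).** Let $\Gamma=\int G_AG_A^*=\mathbb E[A^\tau(A^\tau)^\top]$. Since $\|A\|_2\le1$, the matrices $A^t(A^t)^\top$ decrease in the positive semidefinite order. Thus $\|\Gamma\|_2\ge\Pr(\tau\le t)\|A^t\|_2^2$. By (3),

$$
\|A^t\|_2^2\le(1+\ell/t)\|\Gamma\|_2 .
$$

Splitting at $t=\ell$ gives

$$
\sum_{t\ge1}\rho^{t-1}\sqrt{1+\ell/t}\le\sum_{t\le\ell}\sqrt{2\ell/t}+\frac{\sqrt2}{1-\rho}\le4\sqrt2\,\ell .
$$

Therefore $\|G_A(z)\|_2^2\le32\ell\|\Gamma\|_2$ for every $z$. Integrate and apply (2), using also $\mu_r\le1$.

**Part (ii).** Both formulas for $e_r$ are immediate when $r=0$ or $r\ge n$, so take $1\le r<n$.

For the identity, $(I+S)^t-I$ has rank at most $r$. Lemma A.1 gives $\|(I+S)^t\|_F^2\ge n-r$. Deleting $r$ diagonal entries attains this for every $t$.

For the shift, the identity

$$
(A+S)^t-A^t=\sum_{k=0}^{t-1}(A+S)^kSA^{t-1-k}
$$

shows that the change has rank at most $rt$. Hence $\|(A+S)^t\|_F^2\ge(n-rt)_+$. Now delete $r$ entries of $A$, splitting the cycle into paths whose vertex counts $p_1,\dots,p_r$ differ by at most one. The resulting matrix satisfies

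$$
\|(A+S)^t\|_F^2=\sum_i(p_i-t)_+=(n-rt)_+
$$

for every $t$. This proves the second formula.

Both formulas are concave in $r$ and vanish at zero. Thus $e_r-e_\Delta\le(r_{\rm ft}/r)e_r$, and (1) gives the two-sided estimate.

For the shift, $1-e_\Delta\le\Pr(\tau<n/\Delta)\le n/(\Delta\ell)$. Since $e_\Delta\le e_r\le1$, inequality (1) gives the limit. Finally, $\Pr(\tau\ge\ell)\ge1/3$, so $e_r\ge\frac13\min\{1,r\ell/n\}$. Together with part (i), this proves the worst-case statement. ∎

### A.6. Proof of Theorem 5.2

**Part (i).** An eigenvalue $\lambda\in[0,1]$ of $A$ contributes the singular value $\ell^{-1/2}\lambda/|1-\rho z\lambda|$ to $G_A(z)$. This increases with $\lambda$, because $|a-\rho z|$ increases for real $a\ge1$. The same $r$ eigenvectors therefore lead at every frequency. Setting their eigenvalues to zero shows $e_r\ge\mu_r$, and Theorem 4.2 gives equality. The common leading eigenvector also gives $\|\int G_AG_A^*\|_2=\int\|G_A\|_2^2$. The tax bound follows from (2).

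**Part (ii).** An eigenvalue $\lambda$ contributes the squared singular value

$$
p_\lambda(z)=\frac1{\ell\,|1-\rho\lambda z|^2},\qquad \int p_\lambda=1 .
$$

In particular, $N(A)=n$. Put $K=(1+2\pi)^2<54$.

If $\lambda$ and $\bar z$ lie in the same arc, (3) gives $|1-\rho\lambda z|\le(1+2\pi)/\ell$, so $p_\lambda(z)\ge\ell/K$. Each arc has measure $1/\ell$. Hence $n\mu_r\ge K^{-1}\sum_b\min\{r,n_b\}$.

Conversely, let $\lambda_b$ be the midpoint of the arc containing $\lambda$. By (3),

$$
|1-\rho\lambda_bz|\le|1-\rho\lambda z|+\pi/\ell\le(1+2\pi)|1-\rho\lambda z| .
$$

Thus $p_\lambda\le Kp_{\lambda_b}$. At most $\min\{r,n_b\}$ of the top $r$ singular values come from arc $b$. Summing over arcs and integrating proves the upper bound. ∎

### A.7. Proof of Theorem 5.3

**The limit of gradient descent.** The one-step loss is

$$
L_1(W_0+S,\mathcal T_{\rm ft})=\big\|(s_{\rm ft}I\oplus\sigma_{\rm ft}I)S-\big(s_{\rm ft}I\oplus(-\sigma_{\rm ft}A)\big)\big\|_F^2 .
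$$

The target has $r_{\rm ft}$ singular values equal to $s_{\rm ft}$ and $n$ equal to $\sigma_{\rm ft}<s_{\rm ft}$. By Lemma A.1, the global minimizers are exactly

$$
W=I\oplus(I-XX^\top)A,\qquad X\in\mathbb R^{n\times\Delta},\quad X^\top X=I. \tag{16}
$$

Each has one-step tax $\Delta/n$.

For an orthogonal matrix $O$, multiply the left LoRA factor on the left by $I\oplus O$. Multiply the right factor on the right by $I\oplus A^\top O^\top A$. This is a linear isometry that preserves the loss and the initialization law. It therefore commutes with gradient descent and preserves the conditioning event. In (16), it replaces $XX^\top$ by $OXX^\top O^\top$. We may thus take $X$ to be a uniformly random orthonormal frame.

**An identity for the $t$-step error.** The following calculation is the analogue for projections of the WY representation (Bischof and Van Loan, 1987). Set

$$
X_j=A^jX,\qquad R_0=I,\qquad R_{j+1}=R_j(I-X_jX_j^\top),\qquad Z_j=R_jX_j .
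$$

Then $((I-XX^\top)A)^t=R_tA^t$, so the $t$-step squared error is $\|I-R_t\|_F^2$. Let $K=[X_0,\dots,X_{t-1}]$ and $Z=[Z_0,\dots,Z_{t-1}]$. Telescoping gives

$$
I-R_t=ZK^\top,\qquad I-R_tR_t^\top=ZZ^\top .
$$

In particular, $\|Z\|_2\le1$. Also $X_j-Z_j=\sum_{i<j}Z_iX_i^\top X_j$. Hence $K-Z=ZU$, where $U$ has block $X^\top A^{j-i}X$ in position $i<j$ and zeros elsewhere. Consequently,

$$
\|I-R_t\|_F^2=2\operatorname{tr}(ZK^\top)-\|Z\|_F^2=\|K\|_F^2-\|K-Z\|_F^2=\Delta t-\|ZU\|_F^2 .
$$

The error therefore lies between $\Delta t-\|U\|_F^2$ and $\Delta t$.

**Taking expectations.** For an orthogonal matrix $M$ and distinct columns $x,x'$ of $X$, the moments of the uniform sphere give

$$
\mathbb E(x^\top Mx)^2=\frac{(\operatorname{tr}M)^2+\operatorname{tr}(M^2)+n}{n(n+2)}\le\Big(\frac{\operatorname{tr}M}n\Big)^2+\frac2n,
\qquad
\mathbb E(x^\top Mx')^2\le\frac1{n-1}\le\frac2n .
$$

The block $X^\top A^kX$ occurs $(t-k)_+$ times in $U$. Put $t=\tau$, and use $\mathbb E(\tau-k)_+=\ell\gamma^k$ and $\sum_{k\ge1}\gamma^k\le\ell$. This yields

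$$
\mathbb E\|U\|_F^2\le\Delta\ell\phi+\frac{2\Delta^2\ell^2}n .
$$

Dividing the error by $N(A)=n$ proves both bounds. For the shift, $\operatorname{tr}A^k$ equals $n$ when $n$ divides $k$ and is zero otherwise. By (3), $\phi=\gamma^n/(1-\gamma^n)\le\ell/n\le\kappa$. ∎

### A.8. Proof of Theorem 5.4

The claim for $\ell=1$ is (16) with $\Delta=0$.

**A rank-one competitor.** Let $u$ be a unit vector spanning $\mathcal V_{\rm ft}$. Choose a real unit vector $v\in\mathcal V_{\rm base}$ that is orthogonal to no complex eigenvector of $A$. This is possible because there are only $n$ eigenlines. For $0<\theta<\pi/2$, set

$$
w=u\cos\theta+v\sin\theta,\qquad M=I-W_0,\qquad W=W_0+\frac{Mww^\top M}{w^\top Mw}.
$$

The update is the classical Wedderburn rank-one term for $M$. Its denominator is at least $\cos^2\theta>0$. We have $Ww=w$ and $w^\top W=w^\top$, so $w^\perp$ is invariant under $W$.

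**All other modes decay.** Suppose that $Wx=\lambda x$ for a nonzero complex vector $x\perp w$, with $|\lambda|\ge1$. With $a=-w^\top Mx/(w^\top Mw)$, this equation becomes

$$
W_0(x+aw)=\lambda x+aw .
$$

The right side has norm at least $\|x+aw\|$. The map $W_0$ annihilates $u$ and is an isometry on $\mathcal V_{\rm base}$. Hence both $x+aw$ and $\lambda x+aw$ lie in the complexification of $\mathcal V_{\rm base}$.

If $\lambda=1$, then $x+aw$ is a nonzero fixed vector of $A$, which is excluded. If $\lambda\ne1$, subtraction shows that $x$ lies in this subspace. Since $w$ does not, $a=0$. Then $x$ is an eigenvector of $A$ orthogonal to $v$, which is also excluded.

Thus $W$ has spectral radius below one on $w^\perp$, and $W^t\to ww^\top$.

**The optimal adapter forgets.** As $\ell\to\infty$, the length $\tau$ tends to infinity in probability. Since the powers of $W$ are bounded,

$$
L_\ell(W,\mathcal T_{\rm ft})\longrightarrow s_{\rm ft}^2\|w\cos\theta-u\|^2+\sigma_{\rm ft}^2\sin^2\theta=(s_{\rm ft}^2+\sigma_{\rm ft}^2)\sin^2\theta .
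$$

The angle $\theta$ is arbitrary, so the minimum loss tends to zero. As $\sigma_{\rm ft}>0$ is fixed, every sequence of minimizers satisfies $\mathbb E\|P_{\rm base}W_{\rm lora}^\tau\|_F^2\to0$. Finally, $N(A)=n$ and the triangle inequality give

$$
\Big|\sqrt{\operatorname{tax}_\ell(W_{\rm lora})}-1\Big|\le\Big(\frac1n\,\mathbb E\|P_{\rm base}W_{\rm lora}^\tau\|_F^2\Big)^{1/2}\longrightarrow0. \qquad ∎
$$
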